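\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[left=2cm,right=2cm,top=.9in,bottom=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{A Short Proof of the Optimal Communication Rate of\\
Secure Aggregation over Ring Networks with Pairwise Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure aggregation over a ring, each of $K\ge 3$ users broadcasts one message and must learn the sum of its two neighbors' inputs and nothing more about them. For independent uniform inputs and independent pairwise keys, Zhang, Yu, Li, Zhao and Caire showed that the optimal communication rate is $1$ for $K=3,4$ and $2$ for $K\ge 5$. We give a short, self-contained proof of this theorem. The converse rests on one observation: \emph{in every valid scheme, a user's message is a perfectly secret encryption of that user's own input, which can be decrypted with either of two pairs of keys}. Each pair costs one unit of rate. For $K\ge5$ the two pairs are disjoint, and the costs add by a chain-rule argument known from secure groupcast. The decoder equivalence relations and quotient variables of the original converse are not needed.
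\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL)~\cite{mcmahan}, users train a common model by adding up locally computed updates. An individual update can reveal private data, so secure aggregation (SA) protocols are designed to disclose only the sum. The protocol of Bonawitz \emph{et al.}~\cite{bonawitz} does this with masks that are shared by pairs of users and cancel in the sum.

Information-theoretic SA asks how much communication and key material are needed when the secrecy must be perfect. The question has been studied for server-based networks with dropouts~\cite{zhao-dropouts} or groupwise keys~\cite{zhao-summation}, and for fully connected networks without a server~\cite{zhang-dsa,li-groupwise}.

In topological SA~\cite{zhang-regular}, the users are the vertices of a graph and each wants the sum over its neighborhood. If a dealer may correlate the keys arbitrarily, rate $1$ is achievable on every ring over a suitable field~\cite{zhang-regular}. Zhang, Yu, Li, Zhao and Caire~\cite{zhang-ring} showed that with independent \emph{pairwise} keys the optimal rate stays at $1$ for $K=3,4$ but rises to $2$ for $K\ge5$. Theirs is the only earlier proof that we know. Its converse uses the decoders of two users to define key-dependent equivalence relations on a message alphabet, and passes to two quotient variables. It then shows that the quotients preserve decodability, depend on few keys, have large entropy, and are conditionally independent. The lower bound for $K=3,4$ is a separate cut-set argument, whose formal proof is in~\cite{zhang-dsa}.

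\textbf{Contribution.}
We prove the full theorem of~\cite{zhang-ring} with a converse that works directly on inputs, keys and messages, and that covers all $K\ge3$. The original proof fixes the sender's input and studies how the message helps to decode \emph{another} user's input. We reveal the other inputs and decode the sender's \emph{own} input. The message then becomes an ordinary ciphertext with two decryption keys, and two chain-rule computations finish the proof.

This reduction is the new step. The relevant keys, and their independence as the cause of the higher rate, were identified in~\cite{zhang-ring}. The cost of encrypting one secret to receivers with independent keys is also known: it is a special case of Sun's bandwidth bound for secure groupcast~\cite[Theorem~2]{sun-groupcast}, and of the bound of Damg{\aa}rd, Larsen and Yakoubov for broadcast secret sharing~\cite{damgard}. We prove the case that we need in full. For achievability we keep the schemes of~\cite{zhang-ring} and verify them together by one use of the one-time pad~\cite{shannon}. The proof assumes only the basic properties of entropy and mutual information.

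\emph{Notation.} On the ring, user indices are taken modulo $K$. We write $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$. Logarithms are to base $q$, so that $q=2$ gives bits.

\section{Problem Statement}
\label{sec:problem}

We use the model of~\cite{zhang-ring}. There are $K\ge3$ users on a ring, and user $k$ has the neighbor set $\Nc_k=\{k-1,k+1\}$. It holds an input $W_k$ that is uniform on $\Fq^L$, so $H(W_k)=L$. The field size $q$ and the length $L\ge1$ are arbitrary.

\textbf{Pairwise key model.}
Every two users $i,j$ share one key, a discrete random variable whose size and distribution are chosen by the scheme. It is written $S_{i,j}$ or $S_{j,i}$, with the sign convention $S_{j,i}=-S_{i,j}$ when it takes values in $\Fq^L$. The $K$ inputs and the $\binom K2$ keys are mutually independent. User $k$ holds the keys $\Zc_k=(S_{k,i})_{i\ne k}$.

\textbf{Communication protocol.}
User $k$ broadcasts to its neighbors a message $X_k$, which is a function of $(W_k,\Zc_k)$. Every user $k$ must recover the sum $\Sigma_k=\sum_{i\in\Nc_k}W_i$, or equivalently $\Sigma_k+W_k$:
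\begin{equation}
\label{eq:recovery}
H(\Sigma_k\mid X_{\Nc_k},W_k,\Zc_k)=0.
\end{equation}

\textbf{Security model.}
No user $k$ may learn more than this sum about its neighbors' inputs:
\begin{equation}
\label{eq:security}
I(X_{\Nc_k};W_{\Nc_k}\mid \Sigma_k,W_k,\Zc_k)=0.
\end{equation}

The communication rate of a scheme is $R_X=\max_k H(X_k)/L$, and $R_X^*$ is its infimum over all schemes satisfying \eqref{eq:recovery} and \eqref{eq:security}. Both of our bounds hold for each user separately, so the result is the same if the maximum is replaced by the average or by any one user's rate.

\section{Main Result}
\label{sec:main}

\begin{theorem}[Zhang, Yu, Li, Zhao and Caire~\cite{zhang-ring}]
\label{thm:main}
On the ring of $K\ge3$ users with independent uniform inputs and independent pairwise keys,
\begin{equation}
R_X^*=
\begin{cases}
1, & K=3,4,\\
2, & K\ge5.
\end{cases}
\end{equation}
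\end{theorem}

\emph{Proof:} Section~\ref{sec:scheme} proves the upper bound and Section~\ref{sec:converse} the lower bound. Two comments explain the result.

\emph{1) The Threshold:} The input $W_k$ can be read from $X_k$ with the keys that user $k$ shares with the two users on its left. It can also be read with the keys shared with the two users on its right. These four users are distinct exactly when $K\ge5$.

\emph{2) Role of Pairwise Keys:} Distinct users share independent keys with user $k$, so for $K\ge5$ the two ways of decrypting have no randomness in common. Keys correlated by a dealer, as in~\cite{zhang-regular}, escape this restriction.

\section{Achievable Scheme}
\label{sec:scheme}

The messages in this section are those of~\cite{zhang-ring}, where the case $K=3$ is attributed to~\cite{li-groupwise}. That paper explains security informally by masking and then proves it by entropy calculations. Here the masking argument is itself the proof.

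\subsection{Motivating Example}

\begin{example}[$K=5$]
User $0$ receives
\[
X_4=(W_4+S_{4,2},\;W_4+S_{4,1}),\qquad X_1=(W_1-S_{4,1},\;W_1+S_{1,3}).
\]
The two middle entries add up to $W_4+W_1$, so one of them is redundant once this sum is known. The three remaining entries are padded by three different keys, and user $0$ holds none of them.\hfill$\lozenge$
\end{example}

\subsection{General Scheme}

Let the keys be uniform on $\Fq^L$, and let
\begin{equation}
\label{eq:scheme}
X_k=
\begin{cases}
W_k+S_{k,k-2}+S_{k,k+2}, & K=3,\\
W_k+S_{k,k+2}, & K=4,\\
(W_k+S_{k,k-2},\;W_k+S_{k,k+2}), & K\ge5.
\end{cases}
\end{equation}
Each message has $L$ symbols if $K=3,4$ and $2L$ symbols if $K\ge5$. Fix a user $k$ and put
\[
T=S_{k-1,k+1},\qquad T_-=S_{k-1,k-3},\qquad T_+=S_{k+1,k+3}.
\]

\textbf{Recovery.}
User $k$ obtains $W_{k-1}+T$ and $W_{k+1}-T$, which add up to $\Sigma_k$. For $K\ge4$ it receives them directly. For $K=3$ it first subtracts the keys $T_\pm=S_{k\pm1,k}$, which it holds.

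\textbf{Proof of Security.}
Since $W_{k+1}-T=\Sigma_k-(W_{k-1}+T)$, the received messages $X_{\Nc_k}$ are a function of $(Y,\Sigma_k,\Zc_k)$, where
\[
Y=
\begin{cases}
W_{k-1}+T, & K=3,4,\\
(W_{k-1}+T,\;W_{k-1}+T_-,\;W_{k+1}+T_+), & K\ge5.
\end{cases}
\]
The pads in $Y$ are distinct keys outside $\Zc_k$; for $K\ge5$ this holds because $k\pm3\notin\{k-1,k,k+1\}$. Hence $Y$ is uniform given all the inputs and $\Zc_k$, and so
\[
I(X_{\Nc_k};W_{\Nc_k}\mid\Sigma_k,W_k,\Zc_k)\le I(Y;W_{\Nc_k}\mid\Sigma_k,W_k,\Zc_k)=0.
\]
This proves the upper bound in Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Converse}
\label{sec:converse}

Let $K\ge3$, take any scheme satisfying \eqref{eq:recovery} and \eqref{eq:security}, and fix a user $k$. Write
\[
W=W_k,\qquad X=X_k,\qquad A=(S_{k,k-1},S_{k,k-2}),\qquad B=(S_{k,k+1},S_{k,k+2}).
\]

\emph{Proof outline:} Recovery shows that either $A$ or $B$ suffices to decrypt $W$ from $X$. Security shows that $X$ alone says nothing about $W$. These two facts give the bound.

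\subsection{Recovery at Users $k-1$ and $k+1$}
\label{sec:decrypt}

We claim that
\begin{equation}
\label{eq:decrypt}
H(W\mid X,A)=H(W\mid X,B)=0.
\end{equation}

\textbf{Proof of \eqref{eq:decrypt}.}
Let $V$ consist of all the inputs and keys that user $k$ does not hold. Then $(A,V)$ contains the inputs and all the keys of users $k-1$ and $k-2$. So $(X,A,V)$ determines $(X_{k-2},X_k,W_{k-1},\Zc_{k-1})$. By \eqref{eq:recovery} at user $k-1$, it determines $W_{k-2}+W$, and hence $W$. Moreover, $V$ is independent of $(W,X,A)$, which is a function of $(W_k,\Zc_k)$. Therefore $H(W\mid X,A)=H(W\mid X,A,V)=0$. The proof for $B$ is the mirror image.\hfill$\blacksquare$

\subsection{Security at User $k+1$}
\label{sec:secret}

We claim that
\begin{equation}
\label{eq:secret}
I(X;W)=0.
\end{equation}

\textbf{Proof of \eqref{eq:secret}.}
Let $C=(W+W_{k+2},\,W_{k+1},\,\Zc_{k+1})$. The variables $W,W_{k+1},W_{k+2},\Zc_{k+1}$ are mutually independent and $W_{k+2}$ is uniform, so $I(C;W)=0$. By \eqref{eq:security} at user $k+1$, $I(X;W\mid C)=0$. Adding the two gives $I(X,C;W)=0$.\hfill$\blacksquare$

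\subsection{Merging $A$ and $B$}
\label{sec:merge}

Since $W$ is independent of $A$,
\begin{equation}
\label{eq:one}
I(X;A\mid W)\overset{\eqref{eq:secret}}{=}I(X;A,W)\ge I(X;W\mid A)\overset{\eqref{eq:decrypt}}{=}H(W\mid A)=L,
\end{equation}
and likewise $I(X;B\mid W)\ge L$. In particular, $H(X)\ge L$ for every $K\ge3$.

If $K\ge5$, the four users $k\pm1,k\pm2$ are distinct. Then $A$ and $B$ have no key in common, so $I(A;B\mid W)=0$ and $I(X;B\mid W,A)=I(X,A;B\mid W)\ge I(X;B\mid W)$. Hence
\begin{equation}
\label{eq:two}
H(X)\ge I(X;A,B\mid W)\ge I(X;A\mid W)+I(X;B\mid W)\ge 2L.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{remark}[Other Graphs]
\label{rmk:graphs}
Impose \eqref{eq:recovery} and \eqref{eq:security} on any graph of minimum degree at least $2$, with inputs and keys as before. If user $k$ lies on no cycle of length $3$ or $4$, then $H(X_k)\ge|\Nc_k|L$. To see this, for $j\in\Nc_k$ let $A_j$ consist of the keys that $k$ shares with $j$ and with the other neighbors of $j$. The arguments for \eqref{eq:decrypt} and \eqref{eq:secret}, applied at user $j$ with $C=(\Sigma_j,W_j,\Zc_j)$, give $H(W\mid X,A_j)=0$ and $I(X;W)=0$. Thus $I(X;A_j\mid W)\ge L$ as in \eqref{eq:one}. The cycle condition makes the key sets $A_j$ disjoint, so these terms add as in \eqref{eq:two}.
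\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof that secure aggregation over a ring, with independent uniform inputs and independent pairwise keys, has optimal rate $1$ for $K=3,4$ and $2$ for $K\ge5$. Recovery and security force each message to encrypt its sender's input separately for each of the two neighborhoods that contain the sender. The rate doubles as soon as the two decryption keys are independent. On other graphs, short cycles make the key sets of Remark~\ref{rmk:graphs} overlap, and we do not determine the optimal rate there.

\end{document}
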